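# An Exponential Speedup of Quantum over Simulated Annealing for a Fixed Harmonic Grammar

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiebe, Bocharov, Smolensky, Troyer and Svore parse sentences by maximizing Harmony with simulated annealing, and obtain a quantum speedup that is quadratic in the Markov chain's gap. We show that the speedup over simulated annealing can be exponential. We construct one regular grammar, with the standard Harmony weights, and a family of sentences whose parse trees have $n$ interior nodes. On these sentences the uniform quantum annealer has a constant gap in the subspace where it evolves, and finds a parse in time $O(n^\alpha)$ for every $\alpha>0$. Simulated annealing with single-symbol updates and a random start needs $e^{\Omega(n)}$ steps under every temperature schedule, even an adaptive one. The cost function is a translation-invariant nearest-neighbor chain. We also show that ambiguity is necessary. If a fixed grammar without useless symbols has only polynomially many parses on each tree, then annealing finds a parse on a given tree in $n^{O(\log n)}$ steps, and in $n^{O(1)}$ steps if the grammar is linear.

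## I. Introduction

A Harmonic Grammar turns parsing into optimization: the grammatical trees are those of maximal Harmony [2]. Wiebe et al. [1] solve this optimization problem by simulated annealing, and report that it is easy in their examples once the shape of the tree is given. They observe that quantum simulated annealing [3] reduces the dependence on the Markov chain's gap $\delta$ from $1/\delta$ to $1/\sqrt\delta$. They also suggest that quantum annealers might give polynomial improvements. This paper asks how far such improvements can go.

For a fixed grammar, annealing at infinite temperature labels $n$ nodes correctly in $e^{O(n)}$ steps, and any algorithm needs $n$ operations to write its answer. We give a grammar and sentences for which nearly this whole range separates the two kinds of annealing. Simulated annealing with single-symbol updates takes $e^{\Omega(n)}$ steps from a random start. The quantum annealer can be run with $O(n^{1+\alpha})$ gates for any $\alpha>0$. This is a comparison between general-purpose annealing methods, since dynamic programming solves these instances in linear time.

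The closest earlier separations are those of Farhi, Goldstone and Gutmann [4]; see also [5]. Their spike cost function is not a sum of few-body terms. Their bush of implications couples one bit to all the others, and the annealer succeeds only if the field on that bit is about $n$ times stronger than the rest. For geometrically local costs, there is numerical evidence of a quadratic speedup on random Ising chains [6], and there are quadratic speedups on flat landscapes [7]. Subexponential separations from all classical algorithms are known in oracle models [8, 9]. On the classical side, entropic lower bounds for annealing go back to Sasaki and Hajek [10]. Chen et al. [11] prove bounds of the form $e^{n^\eta}$ against adaptive schedules, on graphs of growing degree. To our knowledge, no superpolynomial speedup of quantum over simulated annealing had been proved for a fixed translation-invariant interaction on a line.

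Section II defines the two algorithms and Section III gives the grammar. Section IV proves the classical lower bound, and Section V proves the quantum upper bound. Section VI shows that grammars of polynomial ambiguity admit no exponential separation.

## II. Harmony Maximization by Annealing

A grammar gives each nonterminal $f$ a rank $r(f)\ge1$ and, for each $k\le r(f)$, a set of symbols licensed as its $k$-th child. Some nonterminals are start symbols. An instance is an ordered tree with $n\ge2$ interior nodes whose leaves spell the sentence. An assignment $\sigma$ binds one of the $q$ nonterminals to each interior node.

We use the weights of [2], as in Table I of [1]. Every symbol has one upward leg, and a nonterminal $f$ also has $r(f)$ downward legs. Each leg scores $-1$, each licensed edge scores $+2$, and a start symbol at the root scores $+1$. Harmony is then minus the number of unmatched legs, and it vanishes exactly on parses. We work with the energy $E=-\tfrac12\,\mathrm{Harmony}$.

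**Definition 1.** A step of *simulated annealing* first selects $\beta\in[0,\infty]$, which may depend on the entire history of the run. It then draws an interior node and a nonterminal uniformly at random and proposes to bind them. The proposal is accepted if $\Delta E\le0$, and with probability $e^{-\beta\Delta E}$ otherwise. We write $P_\beta$ for the transition matrix and $\pi_\beta\propto e^{-\beta E}$ for the Gibbs distribution.

This is Algorithm 1 of [1], with the leaves held fixed and no restriction on the schedule. The quantum annealer makes the same proposals coherently.

**Definition 2.** Let $|u\rangle$ be the uniform superposition of the nonterminals. The *uniform quantum annealer* starts in $|u\rangle^{\otimes n}$ and evolves under
$$H(s)=sE-(1-s)\sum_{i=1}^n|u\rangle\langle u|_i$$
while $s$ goes from $0$ to $1$. It then measures every node.

In the Fock-space notation of [1], $|u\rangle\langle u|_i=q^{-1}\sum_{f,f'}a^\dagger_{f,i}a_{f',i}$. Thus $-H(s)$ is a Harmony operator whose terms contain at most four binding operators.

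## III. A Garden-Path Grammar

A garden-path sentence has an attractive reading that is refuted only at its end. Our grammar has exponentially many such readings.

Fix $A=2^{16}$ and $D=2^{42}$, let $q$ be a sufficiently large constant, and put $\nu=1/q$. The terminals are $\star$, $\circ$, a period and a question mark. There are $q$ nonterminals, all of rank two and all start symbols. They fall into three classes.

| Class | Size | Left child | Right child |
|---|---|---|---|
| $\mathcal A$ | $A$ | $\star$ | any nonterminal, or the period |
| $\mathcal J$ | $q-A-D^2$ | $\circ$ | any nonterminal, or the period |
| $\mathcal C=\{1,\dots,D\}^2$ | $D^2$ | $\star$ | for $(k,l)$: any $(l,l')\in\mathcal C$, or the question mark |

This grammar is right-linear, and every symbol occurs in some parse. Our instance is the sentence of $n$ stars and a period, on the right-branching tree. We call its interior nodes *sites* and number them $1,\dots,n$ from the root. Two consecutive sites form a *link* if they carry symbols of the form $(k,l),(l,l')$. The energy counts unlicensed edges, so
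$$E(\sigma)=\#\{i:\sigma_i\notin\mathcal A\}-\#\{\text{links}\}.\tag{1}$$
The parses are the strings in $\mathcal A^n$. A linked stretch of symbols from $\mathcal C$ costs one unit, whatever its length.

We will use two properties of links repeatedly.

* A symbol of $\mathcal C$ can be linked to $D$ symbols on either side.
* Between any two symbols of $\mathcal C$, exactly one symbol links to both.

Since $D>A$, the first property makes linked stretches grow under thermal dynamics. The second makes them rigid. A site inside a stretch has one free choice, whereas a site of a parse has $A$, and so the quantum driver favors the parse. The tendency of a driver to favor flexible configurations is well known, often as a cause of failure [7, 12].

For $0\le i\le n$, *bond* $i$ joins sites $i$ and $i+1$. The fictitious sites $0$ and $n+1$ are never in $\mathcal C$. In the proofs of Theorems 1 and 2 and their lemmas, constants written $C$ or $O(\cdot)$ depend only on $A$ and $D$.

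## IV. Failure of Simulated Annealing

We construct one potential that drifts away from the parses at every temperature, and then apply the exponential drift method of Hajek [13].

A *break* is a maximal string of consecutive bonds that are not links. It is *short* if it has one bond, and *long* otherwise. A *stray* is a site in $\mathcal C$ that lies on no link. A stray is *trapped* if its two bonds form an entire break. Let $\Lambda$, $R$, $S$, $S'$ and $J$ count the links, long breaks, strays, trapped strays and sites in $\mathcal J$. Let $n_{\mathcal C}$ count the sites in $\mathcal C$. With $\mu=1/(32A)$, define
$$G=\Lambda+(1-\mu)(R-1),\qquad U=G-\nu^{1/2}S'+\nu^2S+\nu^3J.$$

If $\Lambda=0$, then $G=S'=0$. Otherwise $G\ge\mu\Lambda$ and $S'\le2\Lambda$. Since $n_{\mathcal C}\le2\Lambda+S$, for large $q$ we have
$$U\ge\nu^2n_{\mathcal C}+\nu^3J.\tag{2}$$
Also, $U=0$ on parses, and one step changes $U$ by at most $5$.

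**Lemma 1.** Let $\Phi=e^{-\theta U}$ with $\theta=\nu^2$. For every $\beta\in[0,\infty]$, we have $P_\beta\Phi\le\Phi+e^{-\nu^7n}$ at every assignment.

*Proof.* If $n_{\mathcal C}>\nu^3n$, then $\Phi\le e^{-\nu^7n}$ by (2), and the claim follows from $P_\beta\Phi\le2\Phi$. So assume $n_{\mathcal C}\le\nu^3n$. We show that
$$\nu\sum_{\text{proposals}}\Pr[\text{accept}]\,\bigl(e^{-\theta\Delta U}-1\bigr)\le0.\tag{3}$$
Call a proposal *free* if $\Delta E\le0$. All other proposals are accepted with probability at most $\rho=e^{-\beta}$.

A site is *quiet* if neither it nor a neighbor is in $\mathcal C$. It is *open* if it lies on no link and has a neighbor in $\mathcal C$. It is *busy* if it is open, is a stray, or lies on exactly one link. Every remaining site lies on two links, and a free proposal there changes nothing.

Let $X$ count the open sites, let $Y$ count the short breaks lying between two links, and put $Z=X+Y$. Every stray is open or has an open neighbor, so $S\le3X$. Suppose $\Lambda\ge1$. Then each long break has an open site inside it, so $R\le X$. Some inner bond is not a link, because $n_{\mathcal C}<n$, so $Z\ge1$. The number of short breaks is therefore at most $Y+2\le3Z$. Whether or not $\Lambda\ge1$, there are $O(Z)$ busy sites.

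*Change of $G$ under free proposals at busy sites.* Adding a link raises $G$ by an amount between $\mu$ and $2$. We count two sources of gain and both possible sources of loss.

1. Each open site has at least $D$ free proposals that add a link. Together they gain at least $D\mu X=32AX$.

2. Each of the $Y$ short breaks is closed by one free proposal at its left site. Together these gain $Y$.

3. A site on exactly one link can be replaced by a symbol of $\mathcal A$. In this way a link touching a break is removed by at most $2A$ proposals. The loss is at most $2$ if the link touches a long break. Otherwise the loss is $\mu$, because a new long break appears. The total loss is at most $8AX+12A\mu Z=8AX+3Z/8$.

4. A site on exactly one link can shift that link to its other bond. This lowers $G$ only if it shortens a break of length exactly two, and then by at most $1$. In that case the middle site of the break was a trapped stray. The total loss is at most $2DS'$.

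Hence these proposals satisfy $\sum\Delta G\ge Z/2-2DS'$.

*Change of the other terms.* A free proposal from $\mathcal J$ replaces either a stray or a symbol of $\mathcal J$, and it alters no link. Since $|\mathcal J|\ge q/2$, such proposals contribute at least $\nu^{1/2}S'/2-\nu^2S$ to $\nu\sum\Delta(U-G)$. Each busy site has $O(1)$ other proposals, and each of these changes $U-G$ by $O(\nu^{1/2})$. Altogether, the free proposals at busy sites satisfy
$$\nu\sum\Delta U\ \ge\ \frac{\nu Z}2+\Bigl(\frac{\nu^{1/2}}2-2D\nu\Bigr)S'-O(\nu^{3/2}Z)\ \ge\ \frac{\nu Z}4.$$
Since $e^{-z}-1\le-z+z^2$ for $|z|\le1$, their contribution to (3) is at most $-\theta\nu Z/4+O(\theta^2Z)\le0$.

*The remaining proposals.* At most $3\nu^3n$ sites are not quiet. Proposals at these sites that are not free contribute at most $3\nu^3n\rho(e^{5\theta}-1)\le18\rho\theta\nu^3n$.

A proposal at a quiet site changes neither $G$ nor $S'$. If the site is in $\mathcal A$, no proposal lowers $U$, and $D^2$ proposals raise it by $\nu^2$ and are accepted with probability $\rho$. If the site is in $\mathcal J$, all proposals are free. Of these, $D^2$ raise $U$ by $\nu^2-\nu^3$, and $A$ lower it by $\nu^3$. In both cases the site contributes at most $-\rho\theta D^2\nu^3/2$. At least $n/2$ sites are quiet and $D^2/4>18$, which proves (3). ∎

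**Theorem 1.** Run simulated annealing on the instance of Section III with any adaptive schedule. If the initial assignment has $\ell$ sites outside $\mathcal A$, then the probability of visiting a parse within $N$ steps is at most
$$e^{-\ell/q^5}+Ne^{-n/q^7}.$$
From a uniformly random start, it is at most $(N+1)e^{-n/q^7}$.

*Proof.* Let $\sigma^{(k)}$ be the assignment after $k$ steps. By Lemma 1, $\Phi(\sigma^{(k)})-ke^{-\nu^7n}$ is a supermartingale. Stop it at the first parse or at time $N$, whichever comes first. The function $\Phi$ is positive and equals $1$ on parses, and $\Phi(\sigma^{(0)})\le e^{-\nu^5\ell}$ by (2). Optional stopping gives the first bound. For a random start, the mean of $e^{-\nu^5\ell}$ is $\bigl(A\nu+(1-A\nu)e^{-\nu^5}\bigr)^n\le e^{-\nu^7n}$. ∎

Thus even a start with a large constant number of wrong symbols usually fails. A union bound extends the theorem to random restarts. It also extends it to parallel tempering from random starts, since exchanging replicas amounts to changing their temperatures adaptively.

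**Corollary 1.** On the same instance, for every finite $\beta$, the spectral gap $\delta$ of $P_\beta$ satisfies
$$\delta\cdot\pi_\beta(\mathcal A^n)\le2q^5e^{-n/q^7}.$$

*Proof.* The function $\psi=1-\Phi$ vanishes on parses and is at least $\nu^5/2$ elsewhere. Lemma 1 gives
$$\langle\psi,(1-P_\beta)\psi\rangle_{\pi_\beta}\le e^{-\nu^7n}\pi_\beta(\psi)\le2\nu^{-5}e^{-\nu^7n}\pi_\beta(\psi^2).$$
By Cauchy–Schwarz, $\operatorname{Var}_{\pi_\beta}\psi\ge\pi_\beta(\mathcal A^n)\pi_\beta(\psi^2)$. The variational formula for $\delta$ finishes the proof. ∎

Quantum simulated annealing, as used in [1, 3], spends at least of order $\delta^{-1/2}$ walk steps on each Gibbs sample. By Corollary 1, that procedure also takes exponential time here, even when it is followed by amplitude amplification.

## V. Success of the Quantum Annealer

Let $|a\rangle$ and $|j\rangle$ be the uniform superpositions over $\mathcal A$ and $\mathcal J$. Let $\mathcal K$ be the span of these two vectors and the symbols of $\mathcal C$. The space $\mathcal K^{\otimes n}$ contains the initial state and is invariant under every $H(s)$, so the annealer never leaves it.

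**Theorem 2.** For the instance of Section III, for all $n$ and all $s\in[0,1]$, the restriction of $H(s)$ to $\mathcal K^{\otimes n}$ has a unique ground state and a spectral gap of at least $16/\sqrt q$.

We use the exponential ansatz of Kirkwood and Thomas [14], as developed in [15–17]. That method usually needs an energy cost per excited site that is large compared with the perturbation. Here a long linked stretch can cost much less than that per site. We compensate with a norm that accounts for the rigidity of links.

### A. The reference Hamiltonian

Put $\Gamma=1-s$, $p=A\nu$ and $p'=|\mathcal J|\nu\ge1/2$. Let $|u_0\rangle=\sqrt p\,|a\rangle+\sqrt{p'}\,|j\rangle$. On the span of $|a\rangle$ and $|j\rangle$, consider
$$h=s|j\rangle\langle j|-\Gamma|u_0\rangle\langle u_0|.$$
Let its eigenvalues be $-t\le\Delta-t$, with eigenvectors $|g\rangle$ and $|e\rangle$. Choose $|g\rangle$ with nonnegative entries, and set $m=\langle u_0|g\rangle$, so that $\sqrt p\le m\le1$. We claim that
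$$\Delta\ge t\ge\Gamma\sqrt p\,m,\qquad t+s\ge\tfrac13,\qquad\Delta m\ge\tfrac18\sqrt p.\tag{4}$$

The $a$-component of the eigenvalue equation reads $t\langle a|g\rangle=\Gamma\sqrt p\,m$, and $-t\le\langle a|h|a\rangle\le0$. The vector $|u_1\rangle=\sqrt{p'}\,|a\rangle-\sqrt p\,|j\rangle$ is orthogonal to $|u_0\rangle$, so $\langle u_1|h|u_1\rangle\ge0$ and $\Delta\ge t$. This gives the first claim. The second follows from $-t\le\langle j|h|j\rangle\le s-\Gamma/2$, which gives $t+s\ge\max(s,\Gamma/2)$. For the third, write $h=(\Delta-t)-\Delta|g\rangle\langle g|$ to get $s\sqrt{pp'}=|\langle u_1|h|u_0\rangle|\le\Delta m$. Also $t\sqrt p\le\Delta m$. Hence $(1+\sqrt2)\Delta m\ge\sqrt p/3$.

From now on, a *configuration* is a string $x\in(\{g,e\}\cup\mathcal C)^n$, and $\Omega$ is the all-$g$ configuration. Give each bond the cost
$$b(f,f')=\tfrac12[f\in\mathcal C]+\tfrac12[f'\in\mathcal C]-[f,f'\text{ form a link}].$$
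A bond with $b\ne0$ is a *defect*, and it costs at least $1/2$. Let $d(x)$ count the defects and $n_e(x)$ the sites in state $e$. By (1),
$$H(s)+nt=H_0+\sum_iv_i,\qquad H_0|x\rangle=\varepsilon(x)|x\rangle,$$
where
$$\varepsilon(x)=\Delta n_e(x)+t\,n_{\mathcal C}(x)+s\sum_{i=0}^nb(x_i,x_{i+1}),\qquad v=-\Gamma\bigl(|u\rangle\langle u|-|u_0\rangle\langle u_0|\bigr).$$
The operator $v$ has no matrix elements among $g$ and $e$. For $c,c'\in\mathcal C$, (4) gives
$$|\langle c|v|c'\rangle|=\Gamma\nu\le\frac tA,\qquad|\langle c|v|g\rangle|=\Gamma\sqrt\nu\,m\le\frac t{\sqrt A},\qquad|\langle c|v|e\rangle|\le\Gamma\sqrt\nu.\tag{5}$$
It also gives
$$\varepsilon(x)\ge\tfrac13\ \text{ if }n_{\mathcal C}(x)>0,\qquad\varepsilon(x)\ge\tfrac18\sqrt p\ \text{ for all }x\ne\Omega.\tag{6}$$

### B. The ground-state equation

Let $\operatorname{supp}x=\{i:x_i\ne g\}$, and let $I_x$ be the smallest interval containing it. The operators $\hat x=\prod_{i\in\operatorname{supp}x}|x_i\rangle\langle g|_i$ commute, and $\hat x\hat y=0$ when the supports meet. For a vector $\phi=\sum_{x\ne\Omega}\phi_x|x\rangle$, put $\hat\phi=\sum_x\phi_x\hat x$. Let $Q=1-|\Omega\rangle\langle\Omega|$. Then
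$$Qe^{-\hat\phi}H(s)e^{\hat\phi}|\Omega\rangle=\zeta+(H_0+L)\phi+B(\phi,\phi).\tag{7}$$
Here $\zeta=\sum_iv_i|\Omega\rangle$ and $L|x\rangle=Q\sum_{i\in\operatorname{supp}x}v_i|x\rangle$. The bilinear map $B$ is given by
$$B(x,y)=-s\sum_i[x_i,y_{i+1}\text{ form a link}]\,\hat x|y\rangle-\sum_{i\in\operatorname{supp}x\cap\operatorname{supp}y}\langle g|v|y_i\rangle\,\hat x|y\setminus i\rangle,\tag{8}$$
where $y\setminus i$ is $y$ with site $i$ reset to $g$.

To verify (7), note that conjugating a local term involves only those $\hat x$ whose supports meet that term. The part $\hat\phi_i$ that meets site $i$ squares to zero. A one-site term $o_i$ therefore contributes $(1-\hat\phi_i)o_i(1+\hat\phi_i)|\Omega\rangle$. For the diagonal terms this is linear in $\phi$. For the terms $v_i$ it yields $\zeta$, $L\phi$ and the second sum in (8). A bond term contributes its linear part and the products $\hat x\hat y$ in which $x$ meets only its left site and $y$ only its right site. Their coefficient is $s[b(x_i,y_{i+1})-b(x_i,g)-b(g,y_{i+1})]$, which yields the first sum.

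We give configurations the weights
$$w(x)=D^{4|I_x|-2d(x)}\,(D^4m)^{n_e(x)},$$
and use the norms
$$\|\phi\|=\sum_x|\phi_x|w(x),\qquad|\phi|=\max_i\sum_{x:\,i\in I_x}|\phi_x|w(x).$$

**Lemma 2.** For $x\ne\Omega$, we have $\|L|x\rangle\|\le\varepsilon(x)w(x)/8$.

*Proof.* For $i\in\operatorname{supp}x$, let $r_i=\|Qv_i|x\rangle\|/w(x)$. Changing site $i$ cannot enlarge $I_x$. There are four cases, in which we use (4) and (5).

1. *The site lies on two links.* Changing it to $g$ or $e$ creates two defects, and changing it to another symbol of $\mathcal C$ creates at least one. Thus $r_i\le2\Gamma\sqrt\nu\,m+\Gamma\nu(1+D^2D^{-2})\le4t/\sqrt A$.

2. *The site is in state $e$, with no neighbor in $\mathcal C$.* Each of the $D^2$ transitions creates two defects. Thus $r_i\le\sqrt\nu/m\le8\Delta/\sqrt A$.

3. *The site is in state $e$, with a neighbor in $\mathcal C$.* At most one transition removes two defects, and the others remove at most one. Thus $r_i\le\sqrt\nu\,(D^4+D^2D^2)/(D^4m)\le2/\sqrt A$.

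4. *The site is in $\mathcal C$ and touches a defect.* All matrix elements are at most $\sqrt\nu$, and all weight ratios are at most $D^8$. Thus $r_i\le C\sqrt\nu\le2/\sqrt A$.

Cases 1 and 2 contribute at most $8\varepsilon(x)/\sqrt A$ to $\sum_ir_i$. A site in case 3 or 4 has one-site energy at least $t$ and touches a defect. There are therefore at most $\varepsilon(x)/(t+s/4)\le12\varepsilon(x)$ such sites. So $\sum_ir_i\le32\varepsilon(x)/\sqrt A=\varepsilon(x)/8$. ∎

**Lemma 3.** Every configuration $z$ occurring in (8) satisfies $I_z\subseteq I_x\cup I_y$ and $w(z)\le D^4w(x)w(y)$. Moreover, for $y\ne\Omega$,
$$\sum_x|\phi_x|\bigl(\|B(x,y)\|+\|B(y,x)\|\bigr)\le4D^4|\phi|\,\varepsilon(y)w(y).\tag{9}$$
The same bound holds for each of the two sums in (8) separately.

*Proof.* The intervals $I_x$ and $I_y$ overlap or are adjacent, so their union is an interval containing $I_z$. Let $k=|I_x\cap I_y|$. At most $k+1$ bonds touch both intervals, and every other defect of $x$ or $y$ survives in $z$. Hence
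$$d(z)\ge d(x)+d(y)-2(k+1),\qquad|I_z|\le|I_x|+|I_y|-k.$$
Since $\langle g|v|e\rangle=0$, we also have $n_e(z)=n_e(x)+n_e(y)$. These facts give the bound on $w(z)$.

Now fix $y$. In either order of the arguments, a nonzero term of the first sum is located at a defect of $y$, and $x$ must occupy a specified end of that defect. These terms total at most $s\,d(y)D^4|\phi|w(y)$. A term of the second sum requires $x$ to occupy a site of $\operatorname{supp}y$, and its coefficient is at most $t$ in absolute value. These terms total at most $2t|\operatorname{supp}y|D^4|\phi|w(y)$. Finally, $s\,d(y)\le2\varepsilon(y)$ and $t|\operatorname{supp}y|\le\varepsilon(y)$. ∎

### C. The gap and the running time

*Proof of Theorem 2.* We first find a small $\phi$ for which (7) vanishes. With $T=H_0^{-1}L$, the equation to solve is
$$(1+T)\phi=-H_0^{-1}\zeta-H_0^{-1}B(\phi,\phi).\tag{10}$$
We estimate its three parts in the norm $|\phi|_*=|\phi|+|H_0\phi|$.

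*The source.* A configuration whose support is a single site in $\mathcal C$ has weight $1$. So (5) and (6) give $|H_0^{-1}\zeta|_*\le4D^2\sqrt\nu$.

*The linear part.* Since $L$ never enlarges $I_x$, Lemma 2 gives $|H_0T\phi|\le|H_0\phi|/8$. We also claim that $|T\phi|\le C|H_0\phi|$. For the components of $L\phi$ that contain a symbol of $\mathcal C$, this follows from (6). Any other component comes from a configuration $x$ with $n_{\mathcal C}(x)=1$, through case 4 of Lemma 2. There the factor $C\sqrt\nu$ cancels the energy denominator, which is at least $\sqrt{A\nu}/8$, and $\varepsilon(x)\ge1/3$. This proves the claim. It follows that $|T^k\phi|_*\le C8^{-k}|\phi|_*$, so $(1+T)^{-1}$ has norm at most $C$.

*The quadratic part.* A site of $I_z$ lies in $I_x$ or in $I_y$, so (9) gives
$$|B(\phi,\chi)|\le4D^4\bigl(|\phi||H_0\chi|+|H_0\phi||\chi|\bigr).$$
It remains to bound $|H_0^{-1}B(\phi,\chi)|$. Configurations in the first sum of (8) have $\varepsilon(z)\ge1/3$, so the same estimate applies to them with an extra factor of $3$. In the second sum, $\operatorname{supp}z=\operatorname{supp}x\cup\operatorname{supp}y$, and so
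$$\frac{|\langle g|v|y_i\rangle|}{\varepsilon(z)}\le\frac1{\max(|\operatorname{supp}x|,|\operatorname{supp}y|)}.$$
This factor cancels the number of choices of $i$, and these terms contribute at most $2D^4|\phi||\chi|$. Hence $|H_0^{-1}B(\phi,\chi)|_*\le C|\phi|_*|\chi|_*$.

Equation (10) now has the form $\phi=\phi_0+B'(\phi,\phi)$, where $|\phi_0|_*\le C\sqrt\nu$ and $B'$ is bilinear with norm at most $C$. For large $q$, the right side is a contraction on the ball of radius $2C\sqrt\nu$. Its fixed point satisfies $4D^4|\phi|\le3/8$, and $e^{\hat\phi}|\Omega\rangle$ is an eigenvector of $H(s)$. Call the eigenvalue $\lambda$.

Let $K=e^{-\hat\phi}(H(s)-\lambda)e^{\hat\phi}$. Since $K|\Omega\rangle=0$, the remaining eigenvalues of $H(s)-\lambda$, with multiplicity, are those of $QKQ$ on the range of $Q$. We have $K|y\rangle=[K,\hat y]|\Omega\rangle$. Differentiating (7) in the direction $|y\rangle$ therefore gives
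$$QK|y\rangle=\varepsilon(y)|y\rangle+L|y\rangle+B(\phi,y)+B(y,\phi).$$
By Lemmas 2 and 3, the last three terms have total norm at most $\varepsilon(y)w(y)/2$. Gershgorin's theorem, applied to columns with the weights $w$, places every eigenvalue of $QKQ$ within $\varepsilon(y)/2$ of some $\varepsilon(y)$. These eigenvalues are real, so by (6) they are at least $\sqrt p/16=16/\sqrt q$. Thus $\lambda$ is the simple ground energy and the gap is as claimed. ∎

To obtain a running time, we use the adiabatic theorem of Bachmann, De Roeck and Fraas [18, Theorem 2.3(ii)] in the following special case. Consider a translation-invariant finite-range interaction on a chain of finite-dimensional spins. Suppose it depends smoothly on a parameter in $[0,1]$, with all derivatives vanishing at both ends. Suppose also that the ground state is unique, with a gap bounded below uniformly in the parameter and the volume. Start in the ground state and traverse the path in time $\tau$. Then, for every $k$, the final expectation of a one-site observable of norm one is within $C_k\tau^{-k}$ of its ground-state value, where $C_k$ does not depend on the volume.

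**Corollary 2.** Fix a smooth schedule for $s$ whose derivatives all vanish at both ends. For every $\alpha>0$, the uniform quantum annealer run for time $\tau=n^\alpha$ on the instance of Section III outputs a parse with probability $1-O(1/n)$. The implied constant depends on $\alpha$, the schedule and the grammar.

*Proof.* By (1) and Theorem 2, the hypotheses hold for spins with state space $\mathcal K$. The final ground state is $|a\rangle^{\otimes n}$. Apply the theorem to $1-|a\rangle\langle a|_i$ and sum over $i$. The failure probability is at most $C_kn\tau^{-k}$, and we take $k\ge2/\alpha$. ∎

Evolution for time $\tau$ under a bounded, slowly varying, efficiently computable local Hamiltonian on a chain can be simulated to inverse-polynomial error with $O(n\tau\operatorname{polylog}(n\tau))$ gates [19]. The annealer can therefore be run with $O(n^{1+\alpha})$ gates for every $\alpha>0$.

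## VI. The Role of Ambiguity

If the period in our sentence is replaced by a question mark, every garden path becomes a parse. The grammar is thus exponentially ambiguous. We now show that superpolynomial ambiguity cannot be avoided.

Call a grammar *polynomially ambiguous on trees* if every instance with $n$ interior nodes has $n^{O(1)}$ parses. This includes all unambiguous grammars and both grammars tested in [1]. A grammar is *linear* if no rule has more than one nonterminal child.

**Theorem 3.** Fix a grammar that is polynomially ambiguous on trees and in which every nonterminal occurs in some parse. There is a fixed temperature $\beta=O(\log n)$ with the following property. On every instance that has a parse, and from every start, simulated annealing finds a parse with probability at least $2/3$ in $n^{O(\log n)}$ steps. If the grammar is linear, $n^{O(1)}$ steps suffice.

*Proof.* Constants here depend on the grammar. The tree has bounded degree because it has a parse.

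We first count the assignments with $k\ge1$ unmatched legs. Call an interior node *faulty* if it and its children do not form a rule. There are at most $k$ faulty nodes. Their positions, their labels, their children's labels and the root label can be specified in $n^{O(k)}$ ways. Cutting the tree just below the faulty nodes leaves $O(k)$ pieces. Each piece is a partial derivation whose root and leaf labels have been specified.

For every nonterminal, fix one context deriving it from a start symbol and one complete derivation below it. Attaching these to a piece maps its valid labelings injectively to parses of a single instance of size $O(n)$. Each piece therefore has $n^{O(1)}$ valid labelings, and there are $n^{O(k)}$ assignments in all. Each has Gibbs weight $e^{-\beta k/2}$. For $\beta$ a large multiple of $\log n$, the total weight over all $k\ge1$ is at most $1$. The parses then have Gibbs probability at least $1/2$.

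We bound the mixing time by the cutwidth argument of [20]. Order the interior nodes depth first, visiting the largest subtree last. At most $W=O(\log n)$ edges join any initial segment of this order to the remaining interior nodes. For a linear grammar, $W=1$. Route $\sigma$ to $\sigma'$ by updating the nodes in this order.

Consider a transition out of an intermediate assignment $\xi$. Let $\bar\xi$ agree with $\sigma$ on the nodes already updated and with $\sigma'$ elsewhere. The transition and $\bar\xi$ together determine $(\sigma,\sigma')$, and
$$\pi_\beta(\sigma)\pi_\beta(\sigma')\le e^{O(\beta W)}\pi_\beta(\xi)\pi_\beta(\bar\xi).$$
Each transition has probability at least $e^{-O(\beta)}/(nq)$, and each route has length at most $n$. The canonical-path bound [21] gives $1/\delta\le n^2q\,e^{O(\beta W)}=n^{O(W)}$.

The chain stays in place with probability at least $1/q$, and $\log(1/\min\pi_\beta)=O(n\log n)$. After $n^{O(W)}$ steps it is therefore within total variation distance $1/4$ of $\pi_\beta$. At that time it is at a parse with probability at least $1/4$. Four such periods suffice. ∎

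## VII. Conclusion

The quantum advantage over simulated annealing in classical Harmony optimization can be far more than quadratic. One regular grammar with the standard weights already separates near-linear quantum cost from exponential annealing cost. For grammars that are polynomially ambiguous on trees and have no useless symbols, any speedup over annealing is at most quasi-polynomial. It is at most polynomial if the grammar is also linear.

Our constants are very large, and we have not tried to reduce them. The lower bound concerns uniformly proposed single-symbol updates. It does not address cluster moves, path-integral Monte Carlo, or uses of quantum walks other than Gibbs sampling. It would be interesting to find a comparable example with a small alphabet. We also do not know whether a branching unambiguous grammar can exhibit the quasi-polynomial separation that Theorem 3 leaves open.
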